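\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sep}{\par\noindent\rule{\linewidth}{0.5pt}\par}

\title{Cost Sharing when Intermediate Nodes Cannot Be Excluded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how $n$ nodes of a weighted graph can share the cost of reaching a source when each node has a private valuation and may cut its adjacent edges. Existing mechanisms may route the connection through a node and still deny that node the service. We ask how well the social cost (the connection cost plus the valuations of the unserved nodes) can be approximated if this is forbidden. For deterministic mechanisms that are truthful, charge no node more than its reported valuation and run no deficit, the best ratio is exactly $n$. For randomized mechanisms that cover the cost in expectation, the best ratio is $\Theta(n/\log^2 n)$ on trees, and also on general graphs if edges cannot be cut. Both lower bounds hold on a line, where a logarithmic ratio is available when intermediate nodes can be excluded.
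\end{abstract}

\section{Introduction}

In a network cost sharing problem, agents located at the nodes of a graph want to be connected to a source, and they must pay for the edges that connect them. Zhang, Zhang, Gu and Zhao~\cite{ZZGZ} studied this problem when an agent can both misreport its valuation and cut its adjacent edges. They proved that truthfulness, feasibility, efficiency and budget balance are incompatible. They then proposed one mechanism aimed at efficiency and one aimed at budget balance.

However, their model connects the selected agents by a Steiner tree, which may pass through agents who are not selected. Such an agent is joined to the source and carries the connection for others, yet it receives nothing. This is hard to enforce if an agent can tap a pipe on its own land or read a transmission that it forwards. We therefore ask what can be achieved if \emph{every node that the connection reaches must be served}. We call this requirement relay inclusion.

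Relay inclusion does not change the optimum, because serving an intermediate node costs nothing. The difficulty lies in collecting payments. A node can be charged only if a lower report would put its service at risk, and it is safe as long as somebody behind it is served. The good is thus excludable at the ends of the network and non-excludable inside it, and the mechanism decides where the ends are. We measure the resulting loss by the social cost~\cite{RS}, which is the connection cost plus the valuations of the unserved nodes.

We first give two impossibility results on a line with $n$ nodes. If intermediate nodes can be excluded, equal sharing approximates the social cost on this line within $H_n=1+\frac12+\dots+\frac1n$. Under relay inclusion, no deterministic mechanism that is truthful, feasible and free of deficit has a ratio below $n$, and no lottery over such mechanisms does. If these three properties are required only in expectation, the ratio is still $\Omega(n/\log^2 n)$.

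We then design two mechanisms that match the bounds. The first is deterministic and has ratio $n$ on every graph. Its ratio improves to $O(D\log n)$ when an optimal tree has depth $D$. The second is randomized and has ratio $O(n/\log^2 n)$ on every tree. It is truthful for every outcome of its coins and covers the cost in expectation. Its main idea is to let the nodes that a random outcome leaves unserved set a benchmark for the nodes that it serves, at logarithmically many scales at once. Both mechanisms prevent misreporting and edge cutting, and both may leave a surplus. The second extends to general graphs when edges cannot be cut.

\section{Related Work}

Our model is that of~\cite{ZZGZ} with relay inclusion added. Edge cutting has also been studied together with budgets~\cite{ZZZGa} and with private edge costs~\cite{ZZZGb}. In the multicast problem of Feigenbaum, Papadimitriou and Shenker~\cite{FPS} the network is a tree, and a user can be denied a transmission that passes its location.

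When any agent can be excluded, the loss caused by covering the cost is well understood. Moulin and Shenker~\cite{MS} studied mechanisms that repeatedly drop the agents who cannot afford their shares. Roughgarden and Sundararajan~\cite{RS} introduced the social cost and showed that the Shapley shares give ratio $H_n$ for submodular costs. Dobzinski \textit{et al.}~\cite{DMRS} proved a lower bound of $\Omega(\log n)$, even for randomized mechanisms. Dobzinski and Ovadia~\cite{DO} obtained a deficit-free mechanism with ratio $2H_n$ for subadditive costs by maximizing the valuations minus the potential of Hart and Mas-Colell~\cite{HM}. Our first mechanism adapts their idea. We take the potential over trees and allow only leaves to depart, in the spirit of games with precedence constraints~\cite{FK}.

When no agent can be excluded, the known results are negative. Mailath and Postlewaite~\cite{MP} showed that provision fails in large economies with independent valuations and a cost proportional to the population. Kuzmics and Steg~\cite{KS} gave conditions under which dominant strategies force a unanimity rule with fixed shares. Random unanimity rules are the basic component of our second mechanism. Angulo~\cite{Ang} studied how network position limits voluntary payments, in a participation game without private valuations.

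Our randomized lower bound borrows the noise of the binary tree mechanism for differentially private counting~\cite{DNPR,CSS}, whose error of order $\log^2 n$ was recently shown to be optimal~\cite{BDL,HL}. Our randomized mechanism uses no result from that literature. It relies on the principle that a bounded quantity cannot change much at most scales, which also appears in Drucker's work on prediction~\cite{Dru}.

In summary, the ratios above concern goods from which any agent can be excluded. We know of no earlier bounds on the social cost when the right to exclude is limited by the network.

\section{The Model}

Let $G=\langle V\cup\{s\},E\rangle$ be an undirected graph with source $s$, $n=|V|$ agents and edge costs $c_e\ge0$. The type of node $i$ is $\theta_i=(e_i,v_i)$, where $e_i$ is its set of adjacent edges and $v_i\ge0$ is its valuation. It reports $\theta_i'=(e_i',v_i')$ with $e_i'\subseteq e_i$ and $v_i'\ge0$. The source offers all its edges. The graph $G(\theta')$ consists of the edges offered by both endpoints.

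A mechanism $(g,f,x)$ chooses a set $g(\theta')\subseteq V$ of selected nodes, a set $f(\theta')$ of edges of $G(\theta')$ that connects them to $s$, and cost shares $x_i(\theta')$. A selected node has utility $v_i-x_i(\theta')$. An unselected node pays nothing and has utility zero. We use the following properties from~\cite{ZZGZ}.

\begin{definition}
A mechanism satisfies \textbf{truthfulness} if reporting $\theta_i$ maximizes the utility of each node $i$, whatever the others report, and \textbf{individual rationality} if this utility is non-negative. It satisfies \textbf{feasibility} if always $x_i(\theta')\le v_i'$, and \textbf{positiveness} if always $x_i(\theta')\ge0$.
\end{definition}

The new requirement says that a node cannot be connected without being served.

\begin{definition}
A mechanism satisfies \textbf{relay inclusion} if every node of $V$ that $f(\theta')$ connects to $s$ belongs to $g(\theta')$.
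\end{definition}

The shares must pay for the edges. We allow a surplus, so our lower bounds apply in particular to budget balanced mechanisms.

\begin{definition}
A mechanism has \textbf{no deficit} if $\sum_{i\in V}x_i(\theta')\ge\sum_{e\in f(\theta')}c_e$ for all $\theta'$.
\end{definition}

By a \emph{tree} $T$ of a graph we mean a subtree that contains $s$ and is rooted there. We write $V(T)$ for its nodes other than $s$, $\Lambda(T)\subseteq V(T)$ for its leaves (the nodes without children), and $c(T)$ for its cost. The depth of a node is the number of edges on its path to $s$.

\begin{definition}
The \textbf{social cost} of a mechanism at a truthful profile $\theta$ is $\sum_{e\in f(\theta)}c_e+\sum_{i\notin g(\theta)}v_i$. The mechanism has \textbf{ratio} $\alpha$ if this is always at most $\alpha\cdot\OPT$, where
\[
\OPT=\min_T\Big(c(T)+\sum_{i\notin V(T)}v_i\Big).
\]
\end{definition}

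A tree attaining $\OPT$ is called optimal. These are exactly the trees that maximize the social welfare $\sum_{i\in V(T)}v_i-c(T)$.

A randomized mechanism is a probability distribution over deterministic ones. It has a property \emph{ex post} if each of them has it. It has the property \emph{in expectation} if, at every profile, the defining inequality holds after averaging over the coins. Its ratio refers to the expected social cost. Relay inclusion is always required ex post.

Both of our mechanisms charge critical values. Call a deterministic selection policy \emph{monotone} if a selected node stays selected when it raises its reported valuation or offers more edges. The \emph{critical value} of a node is the infimum of the valuations in $[0,\infty)$ with which it is selected, the rest of the reports being fixed. The following is the standard threshold argument~\cite{Mye}.

\begin{lemma}\label{lem:cv}
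If the selection policy is monotone and each selected node pays its critical value, then the mechanism satisfies truthfulness, individual rationality, feasibility and positiveness.
\end{lemma}

\begin{proof}
The critical value of a selected node lies in $[0,v_i']$. Let $\tau$ be the critical value of $i$ when it offers all its edges. The truthful report gives utility $\max\{0,v_i-\tau\}$. Any other report gives $0$ or $v_i-\tau'$ for some $\tau'\ge\tau$.
\end{proof}

\section{Impossibility Results}

Both results use the \emph{unit line} $s,1,2,\dots,n$, in which the edge $(s,1)$ costs $1$ and the other edges cost $0$. Here $\OPT\le1$. Without relay inclusion this is an excludable public good, and equal sharing has ratio $H_n$~\cite{RS}. With relay inclusion the selected set is empty or a prefix $\{1,\dots,j\}$. No edge is cut in this section.

\begin{proposition}\label{prop:expost}
On the unit line, a randomized mechanism that satisfies relay inclusion, truthfulness, feasibility and no deficit ex post has ratio at least $n$.
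\end{proposition}

\begin{proof}
Suppose that the ratio $\alpha$ is finite, and fix $0<a<1<M$. At a profile in $\{0,a,M\}^n$, the probability that some node of valuation $M$ is unselected is at most $\alpha/M$. So with probability at least $1-3^n\alpha/M$, the deterministic mechanism drawn selects all nodes of valuation $M$ at all these profiles. Fix such a mechanism.

We show by downward induction on $j$ that node $j$ is unselected at every profile in $\{0,a,M\}^n$ with $v_j=\dots=v_n=a$. Suppose that $j$ is selected at one of them, and raise $v_j$ to $M$. Then $j$ is still selected, and the shares at the new profile are bounded as follows.
\begin{itemize}
\item Node $j$ pays at most $a$, since it could report $a$ and be selected.
\item The nodes after $j$ are unselected by induction, so they pay nothing.
\item A node $i<j$ that reports $0$ is still selected, because $j$ is. It then pays at most $0$, so it also pays at most $0$ when it is truthful.
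\end{itemize}
The total is at most $a<1$, which is a deficit. This proves the claim.

Hence nobody is selected at $(a,\dots,a)$, and $\alpha\ge na(1-3^n\alpha/M)$. Let $M\to\infty$ and $a\to1$.
\end{proof}

This argument needs the budget to hold for each outcome of the coins. Without that assumption we use correlated valuations, chosen so that the mechanism cannot tell whether the valuations in a prefix have been slightly thinned out.

\begin{proposition}\label{prop:exp}
Let $n\ge2$ and $h=\lceil\log_2n\rceil+1$. On the unit line, a randomized mechanism with relay inclusion that satisfies truthfulness, feasibility and no deficit in expectation has ratio at least $n/(128h^2)$.
\end{proposition}

\begin{proof}
Let $w=1/(16h^2)$. Identify $X\subseteq V$ with the profile that has valuation $w$ on $X$ and $0$ elsewhere. Let $p_j(X)$ be the probability that the selected set is $\{1,\dots,j\}$. Node $i$ is selected with probability $y_i(X)=\sum_{j\ge i}p_j(X)$. Put $\Delta_i(X)=y_i(X)-y_i(X\setminus\{i\})$.

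Adding the two truthfulness inequalities between the valuations $0$ and $w$ gives $\Delta_i\ge0$. A node that reports $0$ pays at most $0$ in expectation. So by truthfulness, the expected share of node $i$ at $X$ is at most $w\Delta_i(X)$. As there is no deficit,
\begin{equation}\label{eq:budget}
y_1(X)\le w\sum_{i}\Delta_i(X)\qquad\text{for every }X.
\end{equation}

First, we choose a random profile. Consider the dyadic intervals of $\{1,\dots,2^{h-1}\}$. Each node lies in $h$ of them, and each prefix $\{1,\dots,j\}$ is the disjoint union of a family $\mathcal D_j$ of at most $h$ of them. Give every interval $I$ an independent variable $\eta_I$ with density $\mu(t)=4h\,e^{-8h|t|}$, and let
\[
\lambda_i=1+\sum_{I\ni i}\eta_I .
\]
Given $\lambda$, put each node $i$ in $X$ independently with probability $\min\{1,e^{-\lambda_i}\}$. Let $\beta$ be the probability that some $\lambda_i$ lies outside $(0,2)$. Since $\E e^{\pm4h\eta_I}=4/3$, Markov's inequality gives
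\[
\beta\le2n(4/3)^he^{-4h}\le(8/3)^he^{-4h}\le e^{-6}.
\]

Second, we bound the probability $P=\E y_1(X)$ that somebody is selected. The functions $Q_j(\lambda)=\E[p_j(X)\mid\lambda]$ are non-negative, bounded and Lipschitz, and they are smooth where no $\lambda_i$ is zero. Define
\[
\Gamma=-\sum_{i}\sum_{j\ge i}\frac{\partial Q_j}{\partial\lambda_i}
=-\sum_j\sum_{I\in\mathcal D_j}\frac{\partial Q_j}{\partial\eta_I}.
\]
The term of node $i$ in the first expression is $-\frac{\partial}{\partial\lambda_i}\E[y_i(X)\mid\lambda]$. It is $0$ if $\lambda_i<0$. If $\lambda_i>0$, it is
\[
e^{-\lambda_i}\,\E[y_i(X\cup\{i\})-y_i(X\setminus\{i\})\mid\lambda]=\E[\Delta_i(X)\mid\lambda].
\]
Thus $\Gamma\ge0$ almost surely, and by~\eqref{eq:budget} we have $\Gamma\ge\E[y_1(X)\mid\lambda]/w$ when all $\lambda_i$ are positive. This gives $\E\Gamma\ge16h^2(P-\beta)$.

On the other hand $|\mu'|\le8h\mu$, so integration by parts gives $\E[-\partial Q_j/\partial\eta_I]\le8h\,\E Q_j$. The second expression for $\Gamma$ then yields $\E\Gamma\le8h^2\sum_j\E Q_j=8h^2P$. Therefore $P\le2\beta$.

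Each node is in $X$ and unselected with probability at least $(1-\beta)e^{-2}-2\beta>1/8$. Hence some profile has expected social cost at least $nw/8=n/(128h^2)$, while $\OPT\le1$.
\end{proof}

Table~\ref{tab} lists these results with the mechanisms of the next two sections.

\begin{table}[ht]
\centering
\caption{Results under relay inclusion and feasibility. In the last row, edges cannot be cut.}
\label{tab}
\medskip
\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Truthfulness & No deficit & Graphs & Ratio & Mechanism\\
\hline
ex post & ex post & unit line & below $n$ & none\\
in expectation & in expectation & unit line & $o(n/\log^2n)$ & none\\
ex post & ex post & all & $n$ & LPM\\
ex post & in expectation & trees & $O(n/\log^2n)$ & SLM\\
ex post & in expectation & all & $O(n/\log^2n)$ & Corollary~\ref{cor}\\
\hline
\end{tabular}
\end{table}

\section{Leaf Potential Mechanism}

In this section we match Proposition~\ref{prop:expost} on all graphs. The idea is to make the leaves pay for the whole tree. We give each tree a penalty whose marginal values at the leaves add up to its cost. Let $\Phi(T)=0$ if $T$ consists of $s$ alone, and otherwise let
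\begin{equation}\label{eq:phi}
\Phi(T)=\frac1{|\Lambda(T)|}\Big(c(T)+\sum_{i\in\Lambda(T)}\Phi(T-i)\Big),
\end{equation}
where $T-i$ is $T$ without the leaf $i$ and its edge.

\begin{framed}
\noindent\textbf{Leaf Potential Mechanism (LPM)}
\sep
\noindent\textbf{Input}: A report profile $\theta'$
\sep
\begin{enumerate}
\item Give each tree $T$ of $G(\theta')$ the score $\sum_{i\in V(T)}v_i'-\Phi(T)$.
\item Choose a tree $T$ of maximum score. Break ties by an order on trees that is fixed in advance.
\item Charge each node of $V(T)$ its critical value.
\end{enumerate}
\sep
\noindent\textbf{Output}: The nodes $V(T)$, the edges of $T$, and the cost shares
\end{framed}

\begin{example}
Let $V=\{a,b\}$, $c_{(s,a)}=2$, $c_{(s,b)}=4$, $c_{(a,b)}=3$, $v_a=3$ and $v_b=6$. The trees with one edge have scores $1$ and $2$. The path $s,a,b$ has potential $7$ and score $2$, and the path $s,b,a$ has score $-2$. The star centred at $s$ has potential $(6+2+4)/2=6$ and score $3$, so it is chosen. It costs more than the path $s,a,b$, but both of its nodes are leaves. They pay $2$ and $4$.
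\end{example}

\subsection{Properties of LPM}

\begin{theorem}
LPM satisfies relay inclusion, truthfulness, individual rationality, feasibility and positiveness.
\end{theorem}

\begin{proof}
Relay inclusion holds by construction. Suppose that $i$ raises its valuation or offers more edges. The trees avoiding $i$ and their scores do not change. Every tree containing $i$ remains available, and its score does not fall. So the selection is monotone and Lemma~\ref{lem:cv} applies.
\end{proof}

\begin{theorem}
LPM has no deficit.
\end{theorem}

\begin{proof}
Let $T$ be chosen and let $i\in\Lambda(T)$. A change of $v_i'$ shifts the scores of all trees containing $i$ equally. Hence $T$ is chosen for every valuation $t$ with which $i$ is selected. Comparing its score with that of $T-i$ gives $t\ge\Phi(T)-\Phi(T-i)$. So $x_i\ge\Phi(T)-\Phi(T-i)$, and by~\eqref{eq:phi} these amounts sum to $c(T)$. The other shares are non-negative.
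\end{proof}

\begin{theorem}
LPM has ratio $n$ on every graph. If some optimal tree has depth at most $D$, where $D\ge1$ is an integer, then its social cost is at most $D\,H_{\lceil n/D\rceil}\cdot\OPT$.
\end{theorem}

\begin{proof}
We claim that every tree $T$ of depth at most $D$ satisfies
\[
c(T)\le\Phi(T)\le c(T)\sum_{k=1}^{|V(T)|}\frac1{\lceil k/D\rceil}.
\]
Both bounds follow from~\eqref{eq:phi} by induction. For the first, the edges at different leaves are distinct, so $\sum_{i\in\Lambda(T)}c(T-i)\ge(|\Lambda(T)|-1)c(T)$. For the second, use $c(T-i)\le c(T)$ and $|\Lambda(T)|\ge\lceil|V(T)|/D\rceil$.

Let $T$ be chosen and let $T^*$ be optimal. The first bound does not depend on $D$, so
\[
c(T)+\sum_{i\notin V(T)}v_i\le\Phi(T)+\sum_{i\notin V(T)}v_i\le\Phi(T^*)+\sum_{i\notin V(T^*)}v_i.
\]
It remains to apply the second bound to $T^*$ and to note that $1\le\sum_{k=1}^n1/\lceil k/D\rceil\le\min\{n,DH_{\lceil n/D\rceil}\}$.
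\end{proof}

\section{Segment Lottery Mechanism}

In this section $G$ is a tree, and we match Proposition~\ref{prop:exp}. Where the tree branches often, its leaves can share the cost. On a long path of cost $C$, we must instead raise $C$ from nodes whose valuations may be only of order $C/\log^2n$.

A unanimity rule among $\log n$ random nodes succeeds often enough, but it raises only about $C/\log n$. To gain the second logarithm, we choose the end of the connection at random. At each of about $\log n$ scales, we make an end more likely if the unanimity rules just before it do well relative to those just after it. The nodes before the end are served, so they pay for their influence. The nodes after it are not served, so they gain nothing from theirs.

We use the parameters
\[
L=\lfloor\tfrac12\ln n\rfloor,\quad m=3^LL^2,\quad N=\lceil\ln^3n\rceil,\quad
\varepsilon=\tfrac1{36},\quad K=e^{48},\quad\kappa=96K^2/\varepsilon .
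\]
The constants are not optimized. We assume that $n$ is so large that $L\ge1$ and $e^{-L/36}\le1/(2L^2)$. For the finitely many other $n$ we use LPM. To shorten notation, $v_i$ denotes the reported valuation throughout this section.

\paragraph{The lottery of a segment.}
Let $\sigma$ be a sequence of $m$ consecutive nodes on a path from $s$, ordered away from $s$, and let $C>0$. Split $\sigma$ into $3^L$ consecutive \emph{blocks} of $L^2$ nodes. For a block $B$, draw $k$ uniformly from $\{1,\dots,L\}$ and then draw $k$ distinct nodes of $B$ uniformly. Let $F(B)$ be the probability that all of them have valuation at least $\rho/k$, where $\rho=\kappa C/L$. The block is \emph{rich} if $F(B)\ge e^{-L}/L$. The sequence $\sigma$ is \emph{rich} if at least $3^L/L^2$ of its blocks are rich.

Divide the sequence of blocks into thirds recursively, down to single blocks. Each interval $I$ of more than one block that arises has a near third $I^-$, a middle third $I^0$ and a far third $I^+$. Write $F(I)=\sum_{B\in I}F(B)$ and
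\[
\varphi_I=1+\varepsilon\,\frac{F(I^-)}{F(I^-)+F(I^+)},
\]
with $0/0=0$. The weight of a block is
\[
W(B)=\begin{cases}\prod_{I:\,B\in I^0}\varphi_I&\text{if $B$ and $\sigma$ are both rich,}\\ 0&\text{otherwise.}\end{cases}
\]
A non-zero weight lies in $[1,e^{\varepsilon L}]$. Write $i\preceq B$ if node $i$ of $\sigma$ lies in $B$ or before it, and let
\[
y_i=\frac1Z\sum_{B:\,i\preceq B}W(B),\qquad q=\frac1Z\sum_BW(B),\qquad Z=8N3^Le^{\varepsilon L}.
\]
The lottery uses a coin $U$ that is uniform in $(0,1]$, and it \emph{calls} node $i$ if $U\le y_i$. The called nodes form an initial part of $\sigma$. The lottery \emph{succeeds} if it calls some node, which has probability $q\le1/(8N)$.

\begin{example}
Consider three rich blocks $B_1,B_2,B_3$ that form an interval $I$ of a rich sequence. The factor $\varphi_I=1+\varepsilon F(B_1)/(F(B_1)+F(B_3))$ occurs only in $W(B_2)$. A node of $B_1$ whose report lowers $F(B_1)$ makes it less likely that the calls end with $B_2$, and so it risks its own service. A node of $B_3$ can make that outcome more likely by reporting less, but it is not called in that outcome.
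\end{example}

\paragraph{Sharing among leaves.}
For a tree $T$ and an edge $e$ of $T$, let $\ell_e(T)$ be the number of leaves whose path to $s$ contains $e$. The share of a leaf $j$ is $\xi_j(T)=\sum_ec_e/\ell_e(T)$, where the sum is over the edges of its path. These are the Shapley shares of multicast cost sharing~\cite{FPS,MS}, restricted to the leaves, and they sum to $c(T)$. Call $T$ \emph{affordable} if $v_j\ge2\xi_j(T)$ for every leaf $j$.

If $T\subseteq T'$, then $\ell_e(T)\le\ell_e(T')$ for every edge of $T$. Hence
\begin{equation}\label{eq:cross}
\xi_j(T')\le\xi_j(T)\qquad\text{for every common leaf $j$ of }T\subseteq T'.
\end{equation}
A leaf of the union of two trees is a leaf of one of them, so the union of affordable trees is affordable. Thus there is a largest affordable tree.

Below, $d(i)$ denotes the cost of the path from $s$ to $i$.

\begin{framed}
\noindent\textbf{Segment Lottery Mechanism (SLM)}
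\sep
\noindent\textbf{Input}: A report profile $\theta'$ and independent uniform coins $U_z\in(0,1]$, $z\in V$
\sep
\begin{enumerate}
\item Keep the component of $s$ in $G(\theta')$ and root it at $s$. Find its largest affordable tree $T_0$.
\item Call a node \emph{heavy} if it has at least $n/N$ descendants, itself included, and \emph{light} otherwise.
\item For each heavy node $z$ whose depth is a positive multiple of $m$, let the \emph{segment} $\sigma$ of $z$ be the last $m$ nodes of the path from $s$ to $z$. Put $C_\sigma=d(z)$. The segment is \emph{usable} if $0<C_\sigma\le2d(a)$, where $a$ is its first node.
\item Run the lottery of each usable segment with $C=C_\sigma$ and $U=U_z$.
\item Let $T$ be the smallest tree that contains $T_0$ and all called nodes. Charge each node of $V(T)$ its critical value for the given coins.
\end{enumerate}
\sep
\noindent\textbf{Output}: The nodes $V(T)$, the edges of $T$, and the cost shares
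\end{framed}

Heavy nodes of which none descends from another have disjoint sets of descendants. So any tree of heavy nodes has at most $N$ leaves. We use this fact several times.

\subsection{Properties of SLM}

We begin with two lemmas on a single lottery. For a function $A$ of the valuations, let
\[
R_iA=\int_0^{v_i}\big(A(v)-A(t,v_{-i})\big)\,dt .
\]
If $A$ is the probability that a monotone policy selects $i$, then $R_iA$ is the expected share of $i$ under critical values.

\begin{lemma}\label{lem:rev}
In the lottery of a segment, each $y_i$ is non-decreasing in $v_i$, and $\sum_{i\in\sigma}R_iy_i\ge2Cq$.
\end{lemma}

\begin{proof}
Each $F(B)$ is non-decreasing in all valuations, so raising a valuation preserves richness. If $i\preceq B$ and $B\in I^0$, then $i$ does not lie in $I^+$, so $\varphi_I$ is non-decreasing in $v_i$. Hence $W(B)$ is non-decreasing in $v_i$ whenever $i\preceq B$. This proves the first claim and shows that all terms of
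\begin{equation}\label{eq:sum}
\sum_iR_iy_i=\frac1Z\sum_B\sum_{i\preceq B}R_iW(B)
\end{equation}
are non-negative. We may assume that $\sigma$ is rich, since otherwise $q=0$.

Call $I$ \emph{balanced} if each of its thirds $J$ has $F(J)\ge F(I)/K$. Call a block $B$ \emph{good} if it is rich and $B\in I^0$ for at least $L/12$ balanced intervals $I$.

First, we show that the good blocks carry at least half of the total weight. In a balanced interval, mark the middle third. In any other interval, mark one third $J$ with $F(J)<F(I)/K$. Every block is reached from the whole segment by $L$ steps, each from an interval to one of its thirds. For a uniformly random block, the number of steps into marked thirds is binomial with parameters $L$ and $1/3$. By Hoeffding's inequality, at most $3^Le^{-L/18}$ blocks have fewer than $L/6$ marked steps. Their total weight is at most
\[
3^Le^{-L/18}e^{\varepsilon L}=3^Le^{-L/36}\le3^L/(2L^2),
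\]
whereas the total weight of all blocks is at least $3^L/L^2$.

Now let $B$ be rich with at least $L/6$ marked steps. Along its steps, $F$ does not increase. It starts at no more than $3^L\le e^{2L}$ and ends at no less than $e^{-L}/L\ge e^{-2L}$. A marked step out of an unbalanced interval divides $F$ by more than $e^{48}$, so there are at most $L/12$ such steps. The other marked steps enter the middle of a balanced interval. Hence $B$ is good, and the good blocks carry at least half of the weight.

Second, we bound the contribution of a good block to~\eqref{eq:sum}. Let $A$ be the indicator that $k$ given nodes all have valuation at least $\rho/k$. Then $R_iA=(\rho/k)A$ for each of these nodes and $R_iA=0$ for the others. By linearity, every interval $J$ satisfies
\begin{equation}\label{eq:euler}
\sum_{i\text{ in }J}R_iF(J)=\rho F(J).
\end{equation}

Let $B$ be good, let $I$ be balanced with $B\in I^0$, and let $i$ be a node in $I^-$. Any other interval $I'$ with $B$ in its middle third either lies inside $I^0$ or has all of $I$ in its middle third. So $\varphi_I$ is the only factor of $W(B)$ that depends on $v_i$. Lowering $v_i$ may also destroy the richness of $\sigma$, which only lowers $W(B)$ further. Therefore
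\[
R_iW(B)\ge\frac{W(B)}{\varphi_I}R_i\varphi_I\ge\frac{W(B)}2R_i\varphi_I .
\]
Since $I$ is balanced and contains $B$, we have $F(I^\pm)\ge F(I)/K>0$. The function $a\mapsto a/(a+F(I^+))$ is concave, so
\[
R_i\varphi_I\ge\frac{\varepsilon F(I^+)}{(F(I^-)+F(I^+))^2}\,R_iF(I^-).
\]
Summing over $i$ and using~\eqref{eq:euler}, we get
\[
\sum_{i\text{ in }I^-}R_iW(B)\ge\frac{W(B)}2\cdot\frac{\varepsilon\rho F(I^-)F(I^+)}{(F(I^-)+F(I^+))^2}\ge\frac{\varepsilon\rho}{2K^2}W(B).
\]
There are at least $L/12$ such intervals $I$. Their near thirds are disjoint and lie before $B$. Hence
\[
\sum_{i\preceq B}R_iW(B)\ge\frac{\varepsilon\rho L}{24K^2}W(B)=4C\,W(B).
\]
Summing over the good blocks in~\eqref{eq:sum} gives at least $2Cq$.
\end{proof}

\begin{lemma}\label{lem:rich}
If $\sigma$ is rich, then $q\ge q_0:=1/(8NL^2e^{\varepsilon L})$ and $\sum_{i\in\sigma}v_i\ge2C$. Otherwise $q=0$ and
\[
\sum_{i\in\sigma}\min\{v_i,2C\}\le(5\kappa+6)\,C\,m/L^2 .
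\]
\end{lemma}

\begin{proof}
If $\sigma$ is rich, the total weight is at least $3^L/L^2$, so $q\ge q_0$. Also $R_iy_i\le v_iq$, so Lemma~\ref{lem:rev} gives $\sum_iv_i\ge2C$.

Now let $B$ be a block that is not rich. For $1\le k\le L$, let $n_k$ be the number of its nodes with $v_i\ge\rho/k$. Then $\binom{n_k}{k}\big/\binom{L^2}{k}<e^{-L}$. If $n_k\ge k$, the left side is at least $((n_k-k)/L^2)^k$. Since $e^{-t}\le t^{-2}$ for $t>0$, in all cases
\[
n_k\le k+L^2e^{-L/k}\le k+k^2\le2k^2 .
\]
Integrating the number of nodes with $v_i\ge t$ over $0\le t\le2C$ gives
\[
\sum_{i\in B}\min\{v_i,2C\}\le L^2\cdot\frac\rho L+\sum_{k=2}^Ln_k\Big(\frac\rho{k-1}-\frac\rho k\Big)+2Cn_1\le5\rho L+4C=(5\kappa+4)C .
\]
If $\sigma$ is not rich, it has fewer than $3^L/L^2$ rich blocks, and each contributes at most $2CL^2$. The bound follows because $3^L=m/L^2$.
\end{proof}

\begin{theorem}\label{thm:truth}
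On trees, SLM satisfies relay inclusion, truthfulness, individual rationality, feasibility and positiveness ex post.
\end{theorem}

\begin{proof}
Relay inclusion holds by construction. Fix the coins. Node $i$ is selected exactly when at least one of the following holds.
\begin{itemize}
\item It belongs to $T_0$.
\item A segment containing $i$ calls it.
\item A segment consisting of proper descendants of $i$ succeeds.
\end{itemize}
Raising $v_i$ keeps $T_0$ affordable, preserves each call of $i$ by Lemma~\ref{lem:rev}, and does not affect the third condition. Offering more edges enlarges the component of $s$ without changing any existing path. So affordable trees stay affordable, heavy nodes stay heavy, and each usable segment keeps its lottery and its coin. Thus each of the three conditions is monotone, and Lemma~\ref{lem:cv} applies.
\end{proof}

\begin{theorem}\label{thm:budget}
On trees, SLM has no deficit in expectation.
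\end{theorem}

\begin{proof}
For a usable segment $\sigma$, let $T^\sigma\subseteq T$ be the tree obtained by ignoring the lottery of $\sigma$. It does not depend on the coin of $\sigma$. Call $\sigma$ \emph{clear} if none of its nodes is in $T^\sigma$. Say that $\sigma$ \emph{borders} a tree if that tree contains the first node of $\sigma$ but no child of its last node.

We have $c(T)=\sum_{j\in\Lambda(T)}\xi_j(T)$. There are two cases for a leaf $j$.
\begin{itemize}
\item Node $j$ is not called. Then it is a leaf of $T_0$. Suppose that it reports less than $2\xi_j(T_0)$. The new largest affordable tree lies inside $T_0$, so by~\eqref{eq:cross} it does not contain $j$. The node is still not called, and no segment below it succeeds. Hence $x_j\ge2\xi_j(T_0)\ge2\xi_j(T)$.
\item Node $j$ is called by a segment $\sigma$. Then $\xi_j(T)\le d(j)\le C_\sigma$. Since $j$ is a leaf, $T$ contains no child of the last node of $\sigma$. So $\sigma$ is clear or borders $T^\sigma$. Different leaves give different segments.
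\end{itemize}
Let $Y_1$ be the sum of $C_\sigma$ over the successful clear segments. Let $Y_2$ be the same sum over the successful segments $\sigma$ that border $T^\sigma$. We have shown that
\begin{equation}\label{eq:split}
c(T)\le\frac12\sum_{j\in V(T_0)}x_j+Y_1+Y_2 .
\end{equation}

First, we bound $Y_1$. Fix all coins except that of $\sigma$, and suppose that $\sigma$ is clear. By the monotonicity shown in Theorem~\ref{thm:truth}, a node $i\in\sigma$ that reports any $t\le v_i$ is selected exactly when $\sigma$ calls it. Its expected share is therefore $R_iy_i$. By Lemma~\ref{lem:rev}, the nodes of $\sigma$ pay at least $2C_\sigma$ times its probability of success. A selected node of a clear segment lies outside $T_0$. It is called by that segment, so it lies in no other clear segment. No share is counted twice, and hence
\[
\E Y_1\le\frac12\,\E\sum_{i\notin V(T_0)}x_i .
\]

Second, we bound $Y_2$. If $\sigma$ fails, then $T^\sigma=T$. Since its probability of success is $q\le1/(8N)$,
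\[
\Pr[\sigma\text{ succeeds and borders }T^\sigma]=\frac q{1-q}\Pr[\sigma\text{ fails and borders }T^\sigma]\le\frac1{4N}\Pr[\sigma\text{ borders }T].
\]
All segments lie on at most $N$ paths from $s$. The segments on one path are disjoint, so at most one of them borders $T$. A usable segment that borders $T$ has $C_\sigma\le2c(T)$. Hence $\E Y_2\le\frac12\E c(T)$.

Taking expectations in~\eqref{eq:split} gives $\E c(T)\le\frac12\E\sum_ix_i+\frac12\E c(T)$, as required.
\end{proof}

\begin{theorem}\label{thm:ratio}
On trees with at most $n$ agents, SLM has ratio $O(n/\log^2n)$.
\end{theorem}

\begin{proof}
Let $T^*$ be optimal and let $c^*=c(T^*)$.

First, we bound the connection cost. The shares $\xi_j(T_0)$ of the leaves of $T_0$ that lie in $T^*$ involve only edges of $T^*$, so they sum to at most $c^*$. Every other leaf has $\xi_j(T_0)\le v_j$. Hence $c(T_0)\le\OPT$. The paths to the called nodes form a tree with at most $N$ leaves, and each of these leaves lies in a usable rich segment $\sigma$. If the first node of $\sigma$ is in $T^*$, then $C_\sigma\le2c^*$. If not, then $\sigma$ is disjoint from $T^*$, and $C_\sigma\le\OPT$ by Lemma~\ref{lem:rich}. Therefore $c(T)\le(2N+1)\OPT$.

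The unselected nodes outside $T^*$ have total valuation at most $\OPT$. It remains to consider those in $T^*$. Each of them satisfies
\begin{equation}\label{eq:cap}
v_i<2d(i)\le2c^*,
\end{equation}
since otherwise the path to $i$ would be affordable.

Second, we bound the loss on the light nodes of $T^*$. Start from $T^*$, and repeatedly delete a leaf $j$ whose valuation is less than twice its share in the current tree. The process ends with an affordable tree, which lies in $T_0$. So every unselected node of $T^*$ is deleted. Fix an edge $e$ of $T^*$. Suppose that a light node below $e$ is deleted at a time when the current tree has $r$ light nodes below $e$. A path from $s$ contains fewer than $n/N$ light nodes, so $\ell_e\ge rN/n$ at that time. Each value of $r$ occurs at most once. Hence the deleted light nodes have total valuation at most
\[
2\sum_{e\in T^*}c_e\sum_{r=1}^n\frac n{rN}=\frac{2nH_n}N\,c^* .
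\]

Third, we bound the loss on the heavy nodes of $T^*$. They are covered by at most $N$ paths of heavy nodes of $T^*$, each starting at $s$. Each path splits into segments and a remainder of fewer than $m$ nodes. We use~\eqref{eq:cap} in each of the following cases.
\begin{itemize}
\item The remainders lose at most $2Nmc^*$ in total.
\item A segment that is not usable loses at most $2mC_\sigma$. Its $C_\sigma$ is zero or more than twice that of every earlier segment on its path. So these segments lose at most $4mc^*$ on each path.
\item Consider the usable rich segments of one path. The $k$-th of them from the far end has an unselected node only if the $k-1$ later ones all fail. This has probability at most $(1-q_0)^{k-1}$. So they lose at most $2mc^*/q_0$ in expectation on each path.
\item A usable segment that is not rich loses at most $(5\kappa+6)c^*m/L^2$ by Lemma~\ref{lem:rich}. There are at most $n/m+N$ distinct segments. Indeed, if we add the paths one at a time, at most one new segment of each path meets the earlier paths.
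\end{itemize}

Altogether, the ratio is
\[
O\Big(\frac{nH_n}N+\frac{Nm}{q_0}+\frac n{L^2}\Big).
\]
The first and last terms are $O(n/\log^2n)$. The middle term is $8N^2L^43^Le^{L/36}=O(n^{0.6})$, because $L\le\frac12\ln n$.
\end{proof}

\begin{corollary}\label{cor}
Suppose that edges cannot be cut. Then on general graphs there is a randomized mechanism with ratio $O(n/\log^2n)$ that has no deficit in expectation and satisfies relay inclusion, truthfulness, individual rationality, feasibility and positiveness ex post.
\end{corollary}

\begin{proof}
Choose a tree $T^*$ that is optimal for the reported valuations, breaking ties by a fixed order. Select nodes and edges by running SLM on $T^*$, and charge the critical values of the combined policy.

The tree $T^*$ is the same for all valuations of $i$ with which $i\in V(T^*)$, and this set of valuations is closed upwards. So the combined policy is monotone in the valuations, and the argument of Lemma~\ref{lem:cv} applies. For the same reason, each critical value is at least the one in SLM on $T^*$. Theorem~\ref{thm:budget} then shows that there is no deficit in expectation. If $\alpha\ge1$ is the ratio in Theorem~\ref{thm:ratio}, the expected social cost is at most $\alpha c(T^*)+\sum_{i\notin V(T^*)}v_i\le\alpha\cdot\OPT$.
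\end{proof}

\section{Conclusions}

We studied network cost sharing when every node that the connection reaches must be served. For truthful and feasible mechanisms without deficit, the best deterministic ratio for the social cost is exactly $n$, with or without edge cutting. Randomization does not help if all properties must hold ex post. If the cost need only be covered in expectation, the best ratio is $\Theta(n/\log^2n)$ on trees, and on general graphs whose edges cannot be cut.

Two questions remain open. On general graphs with edge cutting, we only know that the best randomized ratio lies between $\Omega(n/\log^2n)$ and $n$. Our mechanisms may also collect more than the cost, and we do not know whether the same ratios can be reached with exact budget balance and non-negative shares.

\end{document}
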